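\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}
\title{\LARGE Order-Optimal Broadcast Rates for Synchronization of Linear Agents by Model-Based Averaging: Event Triggering Versus Periodic Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-triggered protocols are meant to save communication. This paper determines, up to universal constants and on every connected undirected graph, how few broadcasts a class of model-based protocols needs and how much triggering saves. The agents are identical, possibly unstable, disturbance-free linear systems. They sample periodically, broadcast time-stamped states subject to bounded delays, and steer toward the average of decoupled models of their neighbors. We consider averaging protocols, in which an agent does not overshoot these averages. The task is to keep the quadratic disagreement of states and models under an exponential envelope, for all initial states of bounded disagreement, within a sliding-window broadcast budget. One quantity computed from the graph and the specification governs this task. When it is below a universal constant, no triggering rule succeeds, not even a centralized one. When it is above another, and the envelope decays at least as fast as the agents can grow, a local threshold rule with a deadbeat gain succeeds. By Grothendieck's inequality, so does a fixed schedule in which each agent has its own period. In this class, therefore, the worst-case advantage of event triggering over individually tuned periods is bounded independently of the network. Its advantage over a common period can grow polynomially with the number of agents.
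\end{abstract}

\section{Introduction}\label{sec:one}

Agents that synchronize through a shared channel must decide when to transmit. In event-triggered consensus an agent broadcasts when a local error exceeds a threshold \cite{Dimarogonas12}, \cite{Seyboth13}. For unstable linear agents, held samples are replaced by decoupled models of the neighbors \cite{Garcia14}. Garcia, Cao, and Casbeer \cite{GCC} added periodic sampling and time-varying delays to this architecture, and let each agent compare its own true state with those models. They gave sufficient conditions for bounded disagreement. Part of their motivation was that periodic transmission has to use a period suited to the worst case.

This raises two questions. How many broadcasts does the architecture need under the best possible triggering rule? How much of that saving is out of reach of a fixed schedule? Lower bounds on inter-event times answer neither, since they describe one particular rule. The lack of quantitative comparisons is noted in the survey \cite{Survey}. For one noisy integrator, level triggering outperforms periodic sampling \cite{Astrom02}, and Meister \emph{et al.} \cite{Meister24} showed that the order is reversed for sufficiently many agents. They study one rule, and every event resets the whole network to consensus, so the topology plays no role in their comparison.

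Two other lines of work are close to ours. For coordinate descent, Nutini \emph{et al.} \cite{Nutini15} bound the rate of greedy selection by a weighted $\ell_1$ convexity constant, which is the number $1/\kappa$ below. Greedy and random selection are compared further in \cite{Stich17}, \cite{Frommer22}. These analyses do not bound rules that plan several steps ahead or use delayed values. Lower bounds for all update orders are known for spreading mass on the line \cite{Overhang} and on lattices and other particular graphs \cite{Florescu17}, and for averaging on cycles \cite{Amir25}. To our knowledge, matching bounds for an arbitrary graph have not been obtained.

The present paper answers both questions, up to universal constants, for averaging protocols on connected undirected graphs. Time is divided into slots of twice the delay bound. The network may make $KT$ broadcasts in any $T$ slots, and its quadratic disagreement must stay under an envelope that halves every $T$ slots. We define a graph quantity $\gamma_K$ and prove the following.
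\begin{enumerate}
\item If $T\gamma_K\le1/144$ and the agents are not asymptotically stable, no averaging protocol succeeds for all initial states, whatever information its triggering rule uses.
\item If $T\gamma_K\ge210$, a local threshold rule succeeds. All that an agent needs to know about the graph is its degree and one bit.
\item If $T\gamma_K\ge6\cdot10^4$, a deterministic schedule with one period per agent succeeds.
\end{enumerate}
Items 2 and 3 use a deadbeat local gain, and assume that the open-loop dynamics at most double in $T$ slots. For agents with growth rate $\lambda>0$ and short delays, the critical total broadcast rate is thus of order $\lambda\kappa$. We also show that, after the free motion is factored out, one threshold rule approaches the result of every averaging execution from the same initial state, with a slowdown that depends on the accuracy but not on the graph. The constants are large and have not been optimized. The results concern the dependence on the network.

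Section~\ref{sec:two} defines $\gamma_K$ and states the problem. Section~\ref{sec:three} proves the lower bound. Sections~\ref{sec:four} and~\ref{sec:five} treat threshold rules and periodic schedules. Section~\ref{sec:six} gives examples and Section~\ref{sec:seven} concludes.

\section{Preliminaries}\label{sec:two}
\subsection{Graph Theory}
The graph is undirected and connected, with $N\ge2$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $N_i$. The adjacency, degree, and Laplacian matrices are $\mathcal A$, $\mathcal D$, and $\mathcal L=\mathcal D-\mathcal A$. Recall that $0\preceq\mathcal L\preceq2\mathcal D$. The \emph{disagreement} of $\xi\in\mathbb R^N$ is $V(\xi)=\xi^T\mathcal L\xi$, and $r=\mathcal L\xi$ is its \emph{residual}.

For a real number $0<K\le N$, let $\Omega_K=\{\omega\in[0,1]^N:\sum_i\omega_i\le K\}$ and define
\begin{align}
|r|_K^2=\max_{\omega\in\Omega_K}\sum_i\omega_i\frac{r_i^2}{N_i},\qquad
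\gamma_K=\min_{V(\xi)>0}\frac{|\mathcal L\xi|_K^2}{V(\xi)}. \label{eq:gamma}
\end{align}
For integer $K$, $|r|_K^2$ is the sum of the $K$ largest numbers $r_i^2/N_i$. The quantity $\gamma_K$ is nondecreasing in $K$. At one end, $\gamma_N=\nu\le2$, the second smallest eigenvalue of $\mathcal D^{-1}\mathcal L$. At the other,
\begin{align}
\gamma_K=K/\kappa\ \text{ for }K\le1,\qquad
\kappa=\max\{V(\xi):(\mathcal L\xi)_i^2\le N_i\text{ for all }i\}. \label{eq:kappa}
\end{align}

In \eqref{eq:gamma} the weights $\omega$ are chosen after the state is seen, as broadcasts are in event-triggered control. The next lemma shows that little is lost by choosing them in advance.

\begin{lemma}\label{lm:weights}
Let $\tau=2\pi/\gamma_K$. There is $\omega\in\Omega_K$ such that
\begin{align}
V(\xi)\le\tau\sum_i\omega_i\frac{(\mathcal L\xi)_i^2}{N_i}\quad\text{for all }\xi\in\mathbb R^N. \label{eq:weights}
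\end{align}
Moreover, $\tau\ge\pi$ and $N\le2K\tau$.
\end{lemma}

\textit{Proof}. See Appendix.

Fix a positive definite $P\in\mathbb R^{n\times n}$. The inner product on $\mathbb R^n$ is $\langle v,w\rangle=v^TPw$, and $\|\cdot\|$ denotes the associated vector and matrix norms. For $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^n$, set $V(x)=x^T(\mathcal L\otimes P)x$, as in \cite{GCC}. An $n\times n$ matrix acts on $x$ agent by agent, and $\mathcal L$ acts coordinate by coordinate. Inequalities between quadratic forms, such as \eqref{eq:weights}, extend to vector states by summing over an orthonormal basis.

\subsection{Problem Statement}
The agents sample at $t_\mu=\mu h$ and obey
\begin{align}
\dot x_i(t)=Ax_i(t)+Bu_i(t_\mu),\qquad t\in[t_\mu,t_{\mu+1}).
\end{align}
Let $G=e^{Ah}$ and $\Gamma=\int_0^he^{As}B\,ds$. We assume throughout that $(G,\Gamma)$ is controllable.

At a sampling instant an agent may broadcast its state with a time stamp. Each neighbor receives it after a delay in $\{h,2h,\dots,d\}$, which may depend on the message and the receiver. The delay bound is taken to satisfy $d\ge nh$. Agent $i$ keeps the model $y_{ji}(t)=e^{A(t-s)}x_j(s)$ of neighbor $j$, where $s$ is the largest stamp received from $j$ by time $t$. The model $y_j(t)$ that $j$ keeps of itself is defined likewise, from its last broadcast strictly before $t$. All models start from the true initial states, and this first exchange is not counted. The inputs have the form used in \cite{GCC}:
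\begin{align}
u_i=F_i(x_i-m_i),\qquad m_i=\frac1{N_i}\sum_{j\in\mathcal N_i}y_{ji}. \label{eq:input}
\end{align}
A \emph{protocol} consists of the gains $F_i$ and a rule that selects the broadcast instants. Put $\Delta=2d$ and $\Phi=e^{A\Delta}$. \emph{Slot} $k\ge0$ is the interval $[k\Delta,(k+1)\Delta)$, and $x[k]$ stands for $x(k\Delta)$.

\textit{Definition 1}. An execution is \emph{averaging} if, whenever $t$ is a slot boundary or a broadcast instant of agent $i$, the vector $e^{-At}x_i(t)$ is a convex combination of $x_i(0)$ and the vectors $e^{-At_\mu}m_i(t_\mu)$ with $t_\mu\le t$. A protocol is averaging if all its executions are.

If $\Gamma F_i=-\alpha_iG$ with $0\le\alpha_i\le1$, then $x_i(t_{\mu+1})=G[(1-\alpha_i)x_i(t_\mu)+\alpha_im_i(t_\mu)]$, so every rule gives an averaging protocol. This includes the gains of \cite{GCC} for scalar agents and small $h$. For higher-order agents those gains need not be averaging, but Section~\ref{sec:four} gives averaging protocols for every controllable $(G,\Gamma)$. The definition excludes over-relaxation, which is a separate source of acceleration \cite{Young54}.

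\textit{Definition 2}. Fix $\bar V>0$ and an integer $T\ge1$. A protocol \emph{meets the specification $(K,T)$} if the following hold for all admissible delays and all initial states with $V(x(0))\le\bar V$:
\begin{itemize}
\item[(S1)] At most $KT$ broadcasts occur in any $T$ consecutive slots.
\item[(S2)] $\max\{V(x[k]),V(y[k])\}\le8\cdot2^{-k/T}\bar V$ for all $k\ge0$.
\end{itemize}

\section{Limits of Arbitrary Triggering Rules}\label{sec:three}
With delays or simultaneous broadcasts, the disagreement need not decrease at each event, so a step-by-step Lyapunov argument does not give a lower bound. We bound instead the total distance that an execution can move the models. The proof follows mass backward in time, as in \cite{Amir25}. Quadratic energies of such mass distributions were used in \cite{Overhang} and \cite{Florescu17}.

\begin{theorem}\label{th:disp}
Consider an averaging execution and a slot boundary $t$. Divide $(0,t)$ into intervals such that no message arrives in the interval in which it was sent. Let $q_i$ be the number of intervals in which agent $i$ broadcasts. Then
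\begin{align}
\sum_{i:\,q_i>0}\frac{N_i}{q_i}\big\|e^{-At}y_i(t)-x_i(0)\big\|^2\le2V(x(0)). \label{eq:disp}
\end{align}
The same holds with $x_i(t)$ in place of $y_i(t)$ and $q_i+1$ in place of $q_i$.
\end{theorem}

\textit{Proof}. The \emph{records} of agent $i$ are $x_i(0)$ and the vectors $e^{-As}x_i(s)$ at its broadcast instants $s<t$. Its last record is $z_i=e^{-At}y_i(t)$. By Definition 1, every noninitial record of $i$ equals
\begin{align}
(1-\alpha)x_i(0)+\frac{\alpha}{N_i}\sum_{j\in\mathcal N_i}a_j,\qquad0\le\alpha\le1, \label{eq:record}
\end{align}
where $a_j$ is a convex combination of records of $j$ that are initial or belong to earlier intervals. We fix these coefficients for the given execution, so it does not matter how the broadcasts were chosen. The identities hold in each coordinate of an orthonormal basis, and it suffices to treat one coordinate.

Let $\rho^0\in\mathbb R^N$ be nonnegative, and put mass $\rho_i^0$ on the last record of $i$. The mass-weighted sum of all records is $(\rho^0)^Tz$. Visit the intervals in reverse order and, within each, visit the broadcasting agents one at a time. At a visit to $i$, redistribute the mass on all its records in that interval according to \eqref{eq:record}. This preserves the weighted sum and keeps the masses nonnegative. Mass moves only to initial records or earlier intervals, so at the end it all lies on initial records.

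Let $\rho_i$ be the current total mass on the records of $i$. A visit to $i$ takes an amount $\theta\in[0,\rho_i]$ from $i$ and shares it equally among the neighbors. Thus $\rho=\rho^0-\mathcal Lw$ throughout, where $w$ starts at zero and the visit adds $\theta/N_i$ to $w_i$. The resulting change in $V(w)$ is
\begin{align*}
\frac{2\theta(\mathcal Lw)_i+\theta^2}{N_i}
=\frac{2\theta(\rho_i^0-\rho_i)+\theta^2}{N_i}
\le\frac{2\theta\rho_i^0-\theta^2}{N_i}
\le\frac{(\rho_i^0)^2}{N_i}.
\end{align*}
Agent $i$ is visited $q_i$ times, and at the end $(\rho^0)^Tz=\rho^Tx(0)$. Hence
\begin{align*}
\big|(\rho^0)^T(z-x(0))\big|^2=|w^T\mathcal Lx(0)|^2\le V(x(0))\sum_iq_i\frac{(\rho_i^0)^2}{N_i}.
\end{align*}
Apply this to the positive and negative parts of any $r\in\mathbb R^N$. Their supports are disjoint, so
\begin{align}
\big|r^T(z-x(0))\big|^2\le2V(x(0))\sum_iq_i\frac{r_i^2}{N_i}. \label{eq:dual}
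\end{align}
Choosing $r_i=N_i(z_i-x_i(0))/q_i$ where $q_i>0$, and $r_i=0$ elsewhere, gives \eqref{eq:disp}. For the last assertion, treat each $e^{-At}x_i(t)$ as a record in one additional final interval. $\bullet$

Since $z_i=x_i(0)$ when $q_i=0$, \eqref{eq:disp} and the Cauchy--Schwarz inequality give \eqref{eq:dual} for vector-valued $r$ and $z$ as well.

\begin{theorem}\label{th:lower}
Let all delays equal $d$, and let $\ell\ge1$ be an integer with $24\ell T\gamma_K\le1$. There is an initial state with $V(x(0))=\bar V$ from which every averaging execution satisfying (S1) has
\begin{align}
V(y[\ell T])\ge\tfrac14\|\Phi^{\ell T}\|^2\bar V. \label{eq:lower}
\end{align}
If $KT\ge N$, the same bound holds for $V(x[\ell T])$. In particular, if $A$ is not Hurwitz and $T\gamma_K\le1/144$, no averaging protocol meets the specification $(K,T)$.
\end{theorem}

\textit{Proof}. Let $\xi$ attain the minimum in \eqref{eq:gamma}, scaled so that $V(\xi)=\bar V$, and let $r=\mathcal L\xi$. Choose a unit vector $v$ with $\|\Phi^{\ell T}v\|=\|\Phi^{\ell T}\|$ and set $x_i(0)=\xi_iv$. By \eqref{eq:record}, every record is a multiple of $v$. Thus $y_i[\ell T]=\zeta_i\Phi^{\ell T}v$ for some $\zeta\in\mathbb R^N$.

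Use half-open intervals of length $d$ in Theorem~\ref{th:disp}. Then $q_i\le2\ell T$ and $\sum_iq_i\le\ell KT$, so $q/(2\ell T)\in\Omega_K$ and
\begin{align*}
\sum_iq_ir_i^2/N_i\le2\ell T\gamma_K\bar V\le\bar V/8.
\end{align*}
By \eqref{eq:dual}, $\xi^T\mathcal L\zeta\ge\bar V/2$. The Cauchy--Schwarz inequality gives $V(\zeta)\ge\bar V/4$, which is \eqref{eq:lower}.

For $x[\ell T]$ we replace $q_i$ by $q_i+1$. Since $(K/N)\mathbf 1\in\Omega_K$, this adds at most $(N/K)\gamma_K\bar V\le T\gamma_K\bar V$ to the sum. The total is at most $3\ell T\gamma_K\bar V\le\bar V/8$, and the same argument applies.

If $A$ is not Hurwitz then $\|\Phi^{\ell T}\|\ge1$. For $\ell=6$, (S2) requires $V(y[6T])\le\bar V/8$, which contradicts \eqref{eq:lower}. $\bullet$

\textit{Remark}. The initial state does not depend on the rule, so the theorem also covers randomized rules and rules that know all states. It bounds the transient. It does not exclude convergence after a large overshoot.

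\section{Decentralized Periodic Event-Triggered Synchronization}\label{sec:four}
The protocols of this section and the next share two design choices.

First, $F_i=F$ is a deadbeat gain, that is, $(G+\Gamma F)^n=0$. It exists by controllability and does not depend on the graph.

Second, the agents are colored $0$ and $1$ so that at most half of the neighbors of each agent share its color. Any cut that cannot be enlarged by moving one node gives such a coloring. An agent may broadcast only at instants $k\Delta$ where $k\ge1$ has the parity of its color. Inter-event times are therefore at least $4d$.

Let $S_k$ be the set of agents that broadcast at $k\Delta$, with $S_0=\emptyset$. Define $r[k]=\mathcal Ly[k]$ and the local error $e_i=y_i-x_i$. Let $\delta_i[k]=-e_i[k]$ for $i\in S_k$ and $\delta_i[k]=0$ otherwise, and put $J_k=\sum_iN_i\|\delta_i[k]\|^2$.

\begin{lemma}\label{lm:step}
Every protocol of this form is averaging. For all admissible delays, $e_i[k]=r_i[k]/N_i$ for $k\ge1$. For $k\ge0$ we have $V(x[k])\le V(y[k])$ and
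\begin{align}
y[k+1]=\Phi(y[k]+\delta[k]),\qquad V(y[k]+\delta[k])\le V(y[k])-\tfrac12J_k. \label{eq:step}
\end{align}
\end{lemma}

\textit{Proof}. Messages sent at $k\Delta$ arrive by $k\Delta+d$. During the remaining $d/h\ge n$ samples of the slot, $m_i$ moves freely and $x_i-m_i$ is multiplied by $G+\Gamma F$ at each sample. Hence $x_i[k+1]=m_i[k+1]=N_i^{-1}\sum_{j\in\mathcal N_i}y_j[k+1]$. This proves the averaging property and the formula for $e_i$. From $x=y-\mathcal D^{-1}r$ and $\mathcal L\preceq2\mathcal D$ we get $V(x[k])\le V(y[k])$ for $k\ge1$, while $x[0]=y[0]$.

The recursion is the definition of the models. Since $\delta$ is supported on one color,
\begin{align*}
V(\delta)=J_k-\sum_i\sum_{j\in\mathcal N_i}\langle\delta_i,\delta_j\rangle
\le J_k+\sum_i\frac{N_i}2\|\delta_i\|^2=\tfrac32J_k.
\end{align*}
Finally, $V(y+\delta)=V(y)-2J_k+V(\delta)$. $\bullet$

For any fixed $k_0$, the variables $\Phi^{k_0-k}y[k]$ and $\Phi^{k_0-k}\delta[k]$ satisfy \eqref{eq:step} with $\Phi$ replaced by $I$, by the same calculation. We call them \emph{moving coordinates}.

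The first rule uses an exponentially decreasing threshold, a form taken from \cite{Seyboth13}.

\begin{theorem}\label{th:threshold}
Assume $\|\Phi\|^T\le2$ and $T\gamma_K\ge210$. Let agent $i$ broadcast at the instants allowed by its color if and only if
\begin{align}
N_i\|e_i[k]\|^2>\eta_k,\qquad\eta_k=\frac{13\bar V}{KT}\,2^{-k/T}. \label{eq:rule}
\end{align}
Then the protocol meets the specification $(K,T)$.
\end{theorem}

\textit{Proof}. Let $k\ge2$. If the color of $i$ has the parity of $k$, then either $i$ broadcasts or its error is under the threshold, so
\begin{align}
\|r_i[k]\|^2/N_i\le\eta_k+N_i\|\delta_i[k]\|^2. \label{eq:res1}
\end{align}
For the other color, write $r_i[k]=\Phi(r_i+N_i\delta_i-\sum_{j\in\mathcal N_i}\delta_j)$, with the right side evaluated at $k-1$. The vector $r_i+N_i\delta_i$ is zero if $i$ broadcast at $k-1$, and otherwise has squared norm at most $N_i\eta_{k-1}$. Hence
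\begin{align}
\|r_i[k]\|^2/N_i\le2\|\Phi\|^2\Big(\eta_{k-1}+\sum_{j\in\mathcal N_i}\|\delta_j[k-1]\|^2\Big). \label{eq:res2}
\end{align}
Set $v_k=2^{k/T}V(y[k])/\bar V$, $\epsilon_k=2^{k/T}J_k/\bar V$, and $a=8^{1/T}\ge2^{1/T}\|\Phi\|^2$. By \eqref{eq:step},
\begin{align}
v_{k+1}\le a(v_k-\epsilon_k/2),\qquad k\ge0. \label{eq:v}
\end{align}
Substituting \eqref{eq:res1} and \eqref{eq:res2} into \eqref{eq:weights}, and using $\omega_i\le1$ and $\sum_i\omega_i\le K$, gives
\begin{align*}
v_k/\tau\le\epsilon_k+2a\epsilon_{k-1}+26a/T.
\end{align*}
Two applications of \eqref{eq:v} now yield
\begin{align*}
\frac{v_{k+1}}a\le av_{k-1}-\frac{\epsilon_k+2a\epsilon_{k-1}}4
\le av_{k-1}-\frac{v_k}{4\tau}+\frac{13a}{2T}.
\end{align*}
Since $v_k\ge v_{k+1}/a$, it follows that
\begin{align*}
\Big(1+\frac1{4\tau}\Big)v_{k+1}\le a^2\Big(v_{k-1}+\frac{13}{2T}\Big).
\end{align*}
The hypothesis implies $T\ge32\tau>100$. If $v_{k-1}\le2$, the right side is at most $2e^{7.41/T}\le2(1+8/T)\le2(1+1/(4\tau))$, so $v_{k+1}\le2$. Also $v_0,v_1,v_2\le a^2\le2$. By induction $v_k\le2$ for all $k$, and Lemma~\ref{lm:step} gives (S2).

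Each broadcast in slot $k$ contributes more than $13/(KT)$ to $\epsilon_k$. Over any $T$ consecutive slots, \eqref{eq:v} gives
\begin{align*}
\sum_k\epsilon_k\le2\sum_k(v_k-v_{k+1}/a)\le4+4T(1-1/a)\le4+4\ln8<13.
\end{align*}
This proves (S1). $\bullet$

\textit{Remark}. Synchronization also holds between slot boundaries. In slot $k\ge1$, the vector $x_i(t)-e^{A(t-k\Delta)}x_i[k]$ is a sum of bounded matrices applied to $\delta_j[k]/N_i$, $j\in\mathcal N_i$. In slot $0$ it is a bounded matrix applied to $r_i[0]/N_i$. Since $\mathcal L\preceq2\mathcal D$ and $J_k\le2V(y[k])$, we get $V(x(t))\le CV(y[k])$, with $C$ independent of the graph.

Theorems~\ref{th:lower} and~\ref{th:threshold} compare worst cases. A threshold rule can also be compared with the best execution from each individual initial state. The argument is related to the analysis of greedy approximation in \cite{DeVore96}.

\begin{theorem}\label{th:instance}
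Let $V(x(0))\le\bar V$, and replace \eqref{eq:rule} by $N_i\|\Phi^{-k}e_i[k]\|^2>2\bar V/(Kk)$. Then at most $Kt$ broadcasts occur in slots $1,\dots,t$, for every $t$. Let $y^*$ belong to any averaging execution from the same initial state that has all delays equal to $d$ and makes at most $KT$ broadcasts in its first $T$ slots. Then, for every integer $t\ge T$,
\begin{align}
V(\Phi^{-t}y[t])\le V(\Phi^{-T}y^*[T])+3\,(T/t)^{1/60}\,\bar V. \label{eq:instance}
\end{align}
\end{theorem}

\textit{Proof}. Scale so that $\bar V=1$. Work in the moving coordinates $z[k]=\Phi^{-k}y[k]$, and let $r$, $\delta$, and $J_k$ refer to them. Put $\eta_k=2/(Kk)$, $W_k=V(z[k])$, and $z^*=\Phi^{-T}y^*[T]$. By \eqref{eq:step}, $W_k$ is nonincreasing and $\sum_kJ_k\le2$. Thus at most $2/\eta_t=Kt$ broadcasts occur through slot $t$.

For $l\ge1$ let $I_l=\{4^{l-1},\dots,4^l-1\}$ and $H_l=W_{4^{l-1}}-W_{4^l}$. Then $\sum_{k\in I_l}J_k\le2H_l$, and $I_l$ contains at most $K4^lH_l$ broadcasts. At least $4^l/2$ indices $k$ satisfy $k-1,k\in I_l$, so one of them has $J_k+2J_{k-1}\le12\cdot4^{-l}H_l$. Fix this $k$, write $r=r[k]$, and note that $\eta_{k-1}\le8\cdot4^{-l}/K$. For any nonnegative numbers $q_i$, \eqref{eq:res1} and \eqref{eq:res2} with $\Phi=I$ give
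\begin{align}
\sum_iq_i\frac{\|r_i\|^2}{N_i}\le4^{-l}\Big(\frac{16}K\sum_iq_i+12H_l\max_iq_i\Big). \label{eq:count}
\end{align}
Let $j\le l$, and let $q_i$ count the broadcasts of $i$ in $I_j$ before $k$. By the Cauchy--Schwarz inequality and \eqref{eq:count}, these broadcasts contribute to $\langle r,z[k]-z[0]\rangle$ at most
\begin{align*}
\sqrt{2H_j}\;2^{j-l}\sqrt{16H_j+12H_l}\le2^{j-l}(6H_j+2H_l).
\end{align*}
Summing gives $\langle r,z[k]-z[0]\rangle\le10\sum_{j\le l}2^{j-l}H_j$. For the competing execution, intervals of length $d$ give $q_i\le2T$ and $\sum_iq_i\le KT$. Then \eqref{eq:dual}, \eqref{eq:count}, and $H_l\le1$ give $\langle r,z[0]-z^*\rangle\le2^{-l}\sqrt{80T}$.

For $l\ge0$ define
\begin{align*}
f_l=W_{4^l}-V(z^*),\qquad C_l=2^{-l}\sqrt T+\sum_{j=1}^l2^{j-l}H_j,\qquad U_l=f_l+C_l.
\end{align*}
Convexity of $V$ gives $f_l\le W_k-V(z^*)\le2\langle r,z[k]-z^*\rangle\le20C_l$ for $l\ge1$. Also $f_0\le1\le C_0$. Hence $U_l\le21C_l$, and
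\begin{align*}
U_{l+1}=U_l-C_l/2\le\tfrac{41}{42}U_l.
\end{align*}
For $l_0=\lceil\log_4T\rceil$ we have $U_{l_0}\le2$, because $W_{4^{l_0}}+\sum_{j\le l_0}H_j=W_1\le1$. Therefore $f_l\le2(41/42)^{l-l_0}$ for $l\ge l_0$. Take $l=\lfloor\log_4t\rfloor$. Since $l-l_0\ge\log_4(t/T)-2$ and $\log_4(42/41)>1/60$, \eqref{eq:instance} follows. If $l<l_0$ then $t<4T$, and \eqref{eq:instance} follows from $W_t\le1$. $\bullet$

\section{Time-Triggered Synchronization}\label{sec:five}
Lemma~\ref{lm:weights} suggests giving agent $i$ the period $1/\omega_i$. The difficulty is that a slow agent samples its residual rarely, while a fast neighbor may change that residual many times. We remove it by lengthening the periods of agents whose neighbors are slow.

\begin{lemma}\label{lm:periods}
There are positive even integers $p_i\le14\tau$ such that
\begin{align}
\sum_i\frac1{p_i}\le\frac K2,\qquad
\sum_{i\in\mathcal N_j}p_i\le3N_jp_j,\qquad
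V(\xi)\le140\tau\sum_i\frac{(\mathcal L\xi)_i^2}{N_ip_i} \label{eq:periods}
\end{align}
for all nodes $j$ and all $\xi\in\mathbb R^N$.
\end{lemma}

\textit{Proof}. See Appendix.

\begin{theorem}\label{th:periodic}
Assume $\|\Phi\|^T\le2$ and $T\gamma_K\ge6\cdot10^4$. Use the gain and colors of Section~\ref{sec:four}, and let agent $i$ broadcast at $k\Delta$ whenever $k\ge1$ is congruent to its color modulo $p_i$. Then the protocol meets the specification $(K,T)$.
\end{theorem}

\textit{Proof}. The hypothesis gives $T\ge9000\tau$. Any $T$ consecutive slots contain at most $\sum_i\lceil T/p_i\rceil\le2T\sum_i1/p_i\le KT$ broadcasts, which is (S1).

The periods are even, so Lemma~\ref{lm:step} applies. Fix $k_0\ge0$, use the moving coordinates $z[k]=\Phi^{k_0-k}y[k]$, and let $r$, $\delta$, and $J_k$ refer to them. Let $k_0+\max_ip_i<k\le k_0+T$. Agent $i$ last broadcast in a slot $k'\in[k-p_i,k-1]$, so $N_iz_i[k]=\sum_{j\in\mathcal N_i}z_j[k']$ and
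\begin{align*}
r_i[k]=-\sum_{j\in\mathcal N_i}\sum_{s=k'}^{k-1}\delta_j[s].
\end{align*}
The inner sum has at most $p_i/p_j+1$ nonzero terms. Hence
\begin{align*}
\frac{\|r_i[k]\|^2}{N_ip_i}\le\sum_{j\in\mathcal N_i}\Big(\frac{p_i}{p_j}+1\Big)\frac1{p_i}\sum_{s=k-p_i}^{k-1}\|\delta_j[s]\|^2.
\end{align*}
Sum over $k$ and $i$. For a given $i$, each $s$ occurs for at most $p_i$ values of $k$. By the second inequality in \eqref{eq:periods} and by \eqref{eq:step}, the right sides add up to at most
\begin{align*}
4\sum_{s=k_0}^{k_0+T-1}J_s\le8V(z[k_0]).
\end{align*}
By the third inequality in \eqref{eq:periods}, and because $V(z[k])$ is nonincreasing, the left sides add up to at least $(T-14\tau)V(z[k_0+T])/(140\tau)$. Thus
\begin{align*}
V(z[k_0+T])\le\frac{1120\tau}{T-14\tau}V(z[k_0])\le\tfrac18V(z[k_0]).
\end{align*}
Within $T$ slots, returning to the original coordinates multiplies $V$ by at most $4$. So $V(y[k_0+T])\le V(y[k_0])/2$, and $V(y[k])\le4V(y[k_0])$ in between. Taking $k_0=0,T,2T,\dots$ gives (S2). $\bullet$

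\begin{corollary}\label{co:main}
Suppose that $A$ is not Hurwitz and that some averaging protocol, with any triggering rule, meets the specification $(K,T)$. Let $c=10^7$. If $cK\le1$ and $\|\Phi\|^T\le2$, a periodic schedule meets $(cK,T)$. For any $K$, if $\|\Phi\|^{cT}\le2$, a periodic schedule meets $(K,cT)$. The threshold rule \eqref{eq:rule} has the same properties with $c=31000$.
\end{corollary}

\textit{Proof}. Theorem~\ref{th:lower} gives $T\gamma_K>1/144$. Apply Theorem~\ref{th:periodic} or~\ref{th:threshold}, using \eqref{eq:kappa} in the first case. $\bullet$

\textit{Remark}. Let $\lambda>0$ be the largest real part of an eigenvalue of $A$. Since $A-2\lambda I$ is Hurwitz, $P$ can be chosen so that $\|e^{At}\|\le e^{2\lambda t}$. Suppose $2\lambda\Delta\le\ln2$ and take $T=\lfloor\ln2/(2\lambda\Delta)\rfloor$. Then $\|\Phi\|^T\le2$ and $\|\Phi^{\ell T}\|\ge2^{\ell/4}$. In terms of the total broadcast rate $R=K/\Delta$, the quantity $T\gamma_K$ is within universal factors of
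\begin{align*}
\Theta=\frac{\gamma_{R\Delta}}{\lambda\Delta},\qquad\text{which equals }\frac R{\lambda\kappa}\text{ when }R\Delta\le1.
\end{align*}
For large $\Theta$, both protocols above synchronize exponentially. For small $\Theta$, Theorem~\ref{th:lower} forces on every averaging protocol satisfying (S1) a worst-case overshoot exponential in $1/\Theta$. Since $\gamma_K\le\nu$, with equality at $K=N$, the largest delay for which the specification can be met is of order $\nu/\lambda$.

\section{Examples}\label{sec:six}
\textit{Symmetric networks}. Suppose the graph is vertex-transitive. Uniform weights in \eqref{eq:gamma} give a lower bound on $\gamma_K$. Averaging \eqref{eq:weights} over the automorphisms shows that uniform weights can also be used in Lemma~\ref{lm:weights}. Together these give
\begin{align*}
K\nu/N\le\gamma_K\le2\pi K\nu/N.
\end{align*}
With uniform weights, the periods constructed in Lemma~\ref{lm:periods} are all equal. A common period is therefore order-optimal among averaging protocols. When $\lambda\Delta/\nu$ is small enough, the critical rate is of order $\lambda N/\nu$. This is $\lambda N^3$ on a ring, $\lambda N^2$ on a square torus, and $\lambda N\log N$ on a hypercube.

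\textit{A network where a common period is wasteful}. Let $N\ge8$ and $s=\lfloor N^{1/3}\rfloor$. Attach $N-s-1$ leaves and a path of $s$ nodes to a hub. On a tree, the difference of $\xi$ across an edge is, up to sign, the sum of the residuals on one side. Using the side away from the hub gives
\begin{align*}
\kappa\le N+2\sum_{j=1}^sj^2\le3N.
\end{align*}
If the slots are short enough that $K\le1$, Theorems~\ref{th:threshold} and~\ref{th:periodic} need only $O(N)$ broadcasts per $T$ slots.

Now let $\xi$ equal $j$ at the $j$th path node and zero elsewhere. Then $V(\xi)=s$. Pairing each path node with a leaf of the hub shows that $\sum_iN_i(\xi_i-b)^2\ge s^3/6$ for every $b$. Hence $\nu\le6/s^2$. Repeat the proof of Theorem~\ref{th:lower} with an eigenvector of $\mathcal D^{-1}\mathcal L$ for $\nu$. It shows, for $A$ not Hurwitz, that (S2) fails if every agent broadcasts at most $1/(8\nu)$ times in the first $6T$ slots. An averaging protocol with a common period thus needs at least a constant times $N^{5/3}$ broadcasts per $T$ slots.

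\section{Conclusions}\label{sec:seven}
For model-based averaging on undirected graphs, the quantity $\gamma_K$ describes the worst-case trade-off among broadcast rate, delay, and instability, up to universal constants. A local threshold rule attains this trade-off, and so does a schedule with one period per agent. The two differ in what they need to know. The periods are computed from the whole graph, whereas the threshold rule uses only degrees and colors, and a variant of it adapts to the individual initial state. The results assume exact models, a common sampling clock, and a quadratic measure of disagreement. They do not cover directed graphs, disturbances, or gains that overshoot.

\section*{Appendix}
\textit{Proof of Lemma~\ref{lm:weights}}. We use the positive semidefinite case of Grothendieck's inequality \cite{Nesterov98}, \cite{Pisier12}: for real positive semidefinite matrices $Q$ and $X$,
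\begin{align}
\operatorname{tr}(QX)\le\frac\pi2\max\{r^TQr:\ r_i=\pm\sqrt{X_{ii}}\text{ for all }i\}. \label{eq:groth}
\end{align}
The passage from \eqref{eq:groth} to diagonal weights is the standard factorization argument \cite{Pisier12}, applied here to the norm $|\cdot|_K$ on a hyperplane.

Let $b$ minimize $|b|_K$ subject to $\mathbf 1^Tb=1$. Then $|\mathbf 1^Tr|\,|b|_K\le|r|_K$ for all $r$. So $\Pi=I-b\mathbf 1^T$ is a projection onto the range of $\mathcal L$ with $|\Pi r|_K\le2|r|_K$. Let $Q=\Pi^T\mathcal L^+\Pi$, where $\mathcal L^+$ is the pseudoinverse. By \eqref{eq:gamma},
\begin{align*}
r^TQr=V(\mathcal L^+\Pi r)\le4|r|_K^2/\gamma_K.
\end{align*}
The right side depends only on the numbers $r_i^2$. Hence \eqref{eq:groth} gives, for all $X\succeq0$,
\begin{align*}
\max_{\omega\in\Omega_K}\Big(\tau\sum_i\frac{\omega_i}{N_i}X_{ii}-\operatorname{tr}(QX)\Big)\ge0.
\end{align*}
The expression is affine in each of $\omega$ and $X$. The minimax theorem on $\Omega_K\times\{X\succeq0:\operatorname{tr}X=1\}$ provides one $\omega$ that works for all $X$. That is, $\tau\Lambda\succeq Q$ with $\Lambda=\operatorname{diag}(\omega_i/N_i)$. For $r=\mathcal L\xi$ we have $r^TQr=V(\xi)$, which proves \eqref{eq:weights}.

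The bound $\tau\ge\pi$ follows from $\gamma_K\le2$. By \eqref{eq:weights}, $\tau\mathcal L^{1/2}\Lambda\mathcal L^{1/2}\succeq I-\mathbf 1\mathbf 1^T/N$. Taking traces gives $\tau K\ge N-1\ge N/2$. $\bullet$

\textit{Proof of Lemma~\ref{lm:periods}}. For a positive vector $w$, write $\|\xi\|_w^2=\sum_iN_iw_i\xi_i^2$. For $\sigma>0$, the statements
\begin{align}
V(\xi)\le\sigma\sum_i\frac{(\mathcal L\xi)_i^2}{N_iw_i}\ \text{ for all }\xi,\qquad
\min_{b\in\mathbb R}\|\xi-b\mathbf 1\|_w^2\le\sigma V(\xi)\ \text{ for all }\xi \label{eq:equiv}
\end{align}
are equivalent. Indeed, with $S=\operatorname{diag}(N_iw_i)$, each says that the nonzero eigenvalues of $S^{-1/2}\mathcal LS^{-1/2}$ are at least $1/\sigma$.

Take $\omega$ from Lemma~\ref{lm:weights} and set $p_i^0=\min\{1/\omega_i,\tau\}\in[1,\tau]$, where $1/0=\infty$. Then $\sum_i1/p_i^0\le K+N/\tau\le3K$. Since $1/p_i^0\ge\omega_i$, \eqref{eq:equiv} holds for $w=p^0$ and $\sigma=\tau$. With the stochastic matrix $M=\mathcal D^{-1}\mathcal A$, define
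\begin{align*}
\hat p=\sum_{l\ge0}2^{-l}M^lp^0.
\end{align*}
Entrywise, $\hat p\ge p^0$, $2\le\hat p\le2\tau$, and $M\hat p\le2\hat p$.

Since $\|\xi\|_{Mw}^2=\sum_j\sum_{i\in\mathcal N_j}w_i\xi_j^2$, writing $\xi_j=\xi_i+(\xi_j-\xi_i)$ and using the triangle inequality gives
\begin{align*}
\|\xi\|_{Mw}\le\|\xi\|_w+\big(2V(\xi)\max_iw_i\big)^{1/2}.
\end{align*}
Given $\xi$, choose $b$ with $\|\xi-b\mathbf 1\|_{p^0}^2\le\tau V(\xi)$. The entries of $M^lp^0$ are at most $\tau$, so by induction $\|\xi-b\mathbf 1\|_{M^lp^0}\le(1+\sqrt2\,l)\sqrt{\tau V(\xi)}$. Therefore
\begin{align*}
\|\xi-b\mathbf 1\|_{\hat p}^2\le\tau V(\xi)\sum_{l\ge0}2^{-l}(1+\sqrt2\,l)^2=(14+4\sqrt2)\,\tau V(\xi)\le20\tau V(\xi).
\end{align*}
Finally let $p_i=2\lceil3\hat p_i\rceil$, so that $6\hat p\le p\le7\hat p$. Then $p_i\le14\tau$, $\sum_i1/p_i\le K/2$, and $Mp\le14\hat p\le3p$. The second statement in \eqref{eq:equiv} holds for $w=p$ and $\sigma=140\tau$, and hence so does the first. $\bullet$

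\begin{thebibliography}{99}
\bibitem{Dimarogonas12} D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, ``Distributed event-triggered control for multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{Seyboth13} G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, ``Event-based broadcasting for multi-agent average consensus,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{Garcia14} E. Garcia, Y. Cao, and D. W. Casbeer, ``Decentralized event-triggered consensus with general linear dynamics,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{GCC} E. Garcia, Y. Cao, and D. W. Casbeer, ``Periodic event-triggered synchronization of linear multi-agent systems with communication delays,'' arXiv:1504.03582, 2015.
\bibitem{Survey} C. Nowzari, E. Garcia, and J. Cort\'es, ``Event-triggered communication and control of networked systems for multi-agent consensus,'' \emph{Automatica}, vol. 105, 2019.
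\bibitem{Astrom02} K. J. \AA str\"om and B. Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2002.
\bibitem{Meister24} D. Meister, F. Aurzada, M. A. Lifshits, and F. Allg\"ower, ``Time- versus event-triggered consensus of a single-integrator multi-agent system,'' \emph{Nonlinear Anal. Hybrid Syst.}, art. 101494, 2024.
\bibitem{Nutini15} J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and H. Koepke, ``Coordinate descent converges faster with the Gauss-Southwell rule than random selection,'' arXiv:1506.00552, 2015.
\bibitem{Stich17} S. U. Stich, A. Raj, and M. Jaggi, ``Approximate steepest coordinate descent,'' arXiv:1706.08427, 2017.
\bibitem{Frommer22} A. Frommer and D. B. Szyld, ``On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations,'' arXiv:2209.03757, 2022.
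\bibitem{Overhang} M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick, ``Maximum overhang,'' \emph{Amer. Math. Monthly}, vol. 116, 2009.
\bibitem{Florescu17} L. Florescu, Y. Peres, and M. Z. R\'acz, ``Optimal control for diffusions on graphs,'' arXiv:1703.09892, 2017.
\bibitem{Amir25} G. Amir, F. Nazarov, and Y. Peres, ``Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$,'' arXiv:2508.19411, 2025.
\bibitem{Young54} D. Young, ``Iterative methods for solving partial difference equations of elliptic type,'' \emph{Trans. Amer. Math. Soc.}, vol. 76, 1954.
\bibitem{DeVore96} R. A. DeVore and V. N. Temlyakov, ``Some remarks on greedy algorithms,'' \emph{Adv. Comput. Math.}, vol. 5, 1996.
\bibitem{Nesterov98} Yu. Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' \emph{Optim. Methods Softw.}, vol. 9, 1998.
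\bibitem{Pisier12} G. Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol. 49, 2012.
\end{thebibliography}
\end{document}
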